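# Long Flipping Sequences: The Exact Worst-Case Diameter of Acyclic Binary CP-nets

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic CP-net ranks one outcome above another exactly when a sequence of improving flips leads from the second to the first. We determine how long the shortest such sequence can be. For acyclic CP-nets with $n$ binary variables and complete preference tables, the worst case is exactly $\sum_{i=1}^n \min(2^{i-1},J_{n-i})$ flips, where $J_0=1$ and $J_{r+1}=\lceil 3J_r/2\rceil$. This is $\Theta(\lambda^n)$ with $\lambda=2^{1-\log_3 2}\approx 1.2915$. For these networks, we show that bounding the in-degree by $k$ lowers the base of the exponential by only $O(1/k)$, and that two parents per variable suffice for exponential length. We also find the growth rate of acyclic networks for every fixed domain size, with complete and with partially specified tables.

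## 1. Introduction

CP-nets (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004) describe preferences over a combinatorial domain by local statements, each of which ranks the values of one variable given the values of its parents. Two outcomes are compared by chaining such statements into an *improving flipping sequence*. This sequence is what a search procedure looks for, and it is the natural explanation to offer a user. Its length governs both the depth of the search and the size of the explanation.

Boutilier et al. (2004) give several results on this length. It is quadratic in the worst case for binary trees, and it is polynomial for binary acyclic networks with polynomially many directed paths. It can exceed $2^{n/2}$ for three-valued chains with partially specified tables. In the basic model of acyclic binary networks with complete tables, the length can be exponential when the in-degree is unbounded (Domshlak, 2002), and the original conference paper mentions $2^{n/2}$ as an attainable order of growth (Boutilier, Brafman, Hoos, & Poole, 1999). To our knowledge, the true order of growth has not been determined.

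In this paper we determine the worst case exactly. All of our results concern acyclic networks without indifference.

- For $n$ binary variables and complete tables, the largest number of flips that a dominance query can require is
$$\sum_{i=1}^n\min(2^{i-1},J_{n-i}),\qquad J_0=1,\quad J_{r+1}=\lceil 3J_r/2\rceil .$$
This is $\Theta(\lambda^n)$, where $\lambda=2^{1-\log_3 2}=2^{0.369\ldots}$. In particular, the order $2^{n/2}$ cannot be attained with complete tables.
- For a fixed domain size $d$ and complete tables, the worst case is $\Theta(\lambda_d^n)$, where $1/\ln\lambda_d=1/\ln d+1/\ln\frac{d+1}{2}$.
- For binary variables, complete tables and in-degree at most $k$, the base of the exponential is below $\lambda$, but only by $O(1/k)$. The worst case is exponential already for $k=2$.
- For partially specified tables and fixed $d$, the worst case is $\Theta(d^{n/2})$. For $d=2$ it is exactly $2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}-2$.

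The constant $\lambda$ balances two effects. Going down the network, the number of flips that a variable *can* make may double at each step. Going up, the number that it *must* make grows only by a factor of $3/2$, because a complete table always permits a flip in one of the two directions. A single network attains both limits at once.

Section 2 fixes notation. Section 3 proves the upper bound, and Section 4 constructs networks that meet it. Section 5 treats bounded in-degree and Section 6 treats partial tables. Section 7 discusses consequences for search, related work and open questions.

## 2. Definitions

We first recall the model, and then introduce the quantities in which our bounds are expressed.

### 2.1 CP-nets and Their Diameter

**Definition 1** A *CP-net* is a directed graph on variables $X_1,\ldots,X_n$ with finite domains, together with a *conditional preference table* (CPT) for each variable. The CPT of $X_i$ has one *row* for each assignment to the parents of $X_i$, and each row is a strict total order on the domain of $X_i$.

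We call such tables *complete*, and consider no others before Section 6. All networks are acyclic, and $X_1,\ldots,X_n$ is a topological order. We write $N_i$ for the restriction of a network $N$ to $X_1,\ldots,X_i$.

An *outcome* assigns a value to every variable. An *improving flip* changes one variable to any value ranked higher in the row selected by its parents. An *improving sequence* is a sequence of outcomes, each obtained from the previous one by an improving flip. If such a sequence, possibly without flips, leads from $s$ to $t$, then $t$ is *reachable* from $s$. For $s\neq t$, the network entails $t\succ s$ if and only if $t$ is reachable from $s$ (Boutilier et al., 2004, Theorems 7 and 8).

**Definition 2** If $t$ is reachable from $s$, the *distance* from $s$ to $t$ is the least number of flips in an improving sequence from $s$ to $t$. The *diameter* of a CP-net is the largest such distance.

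We write $D_d(n)$ for the largest diameter of an acyclic CP-net with $n$ variables, complete tables, and domains of size at most $d$. We write $D(n;k)$ for the same maximum over binary networks of in-degree at most $k$.

### 2.2 Growth Rates

Fix $d\ge2$, let $q=(d+1)/2$, and define

$$J_0=1,\qquad J_{r+1}=J_r+(d-1)\lceil J_r/2\rceil . \tag{1}$$

For $d=2$ this is the sequence $1,2,3,5,8,12,18,27,\ldots$, which also arises in the Josephus problem (Odlyzko & Wilf, 1991). Since $J_{r+1}\ge qJ_r$ and $J_{r+1}+1\le q(J_r+1)$, we have

$$q^r\le J_r<2q^r. \tag{2}$$

For $\alpha,\beta>1$, define $H(\alpha,\beta)$ by $1/\ln H(\alpha,\beta)=1/\ln\alpha+1/\ln\beta$. If $x$ solves $\alpha^x=\beta^{n-x}$, then both sides equal $H(\alpha,\beta)^n$. Splitting the following sum at $x$ into two geometric series gives

$$\sum_{i=1}^n\min(\alpha^{i-1},\beta^{n-i})=O\big(H(\alpha,\beta)^n\big). \tag{3}$$

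We set $\lambda_d=H(d,q)$ and $\lambda=\lambda_2$. Thus $\lambda\approx1.2915$ and $\lambda_3\approx1.5296$.

## 3. Shortening Flipping Sequences

Throughout this section, $N$ has domains of size at most $d$. We bound the flips of a variable first in terms of the variables before it, and then in terms of those after it.

### 3.1 How Often a Variable Can Flip

**Lemma 1** *In any improving sequence, $X_i$ flips at most $(d-1)d^{i-1}$ times.*

**Proof:** Let $T_i$ be the total number of flips of $X_1,\ldots,X_i$, with $T_0=0$. While $X_1,\ldots,X_{i-1}$ are unchanged, $X_i$ moves up a fixed order, so it flips at most $d-1$ times. Hence $X_i$ flips at most $(d-1)(T_{i-1}+1)$ times. It follows that $T_i+1\le d(T_{i-1}+1)$, and so $T_{i-1}+1\le d^{i-1}$. $\square$

In particular, no improving sequence returns to an earlier outcome, since the resulting cycle could be repeated indefinitely.

### 3.2 How Often a Variable Must Flip

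We remove variables one at a time, starting from $X_n$. Each removal leaves behind some outcomes that the remaining variables must visit.

**Definition 3** A *tour with $L$ legs* is a list of outcomes $w_0,\ldots,w_L$, called *stops*, such that each $w_j$ is reachable from $w_{j-1}$. Stops may coincide. A *realization* of the tour is a concatenation of improving sequences from $w_{j-1}$ to $w_j$, for $j=1,\ldots,L$.

Suppose that a binary leaf $X$ must change its value during some leg. If the change is an improvement at either end of the leg, we can make it there. An extra stop is needed only if $X$ has its preferred value at the start of the leg and its less preferred value at the end. This cannot happen in two consecutive legs, so removing $X$ turns $L$ legs into at most $\lceil 3L/2\rceil$. The next lemma extends this observation to all domain sizes.

**Lemma 2** *Let $T$ be a tour with $L$ legs in $N_i$. There is a tour $T'$ in $N_{i-1}$, with at most $L+(d-1)\lceil L/2\rceil$ legs, such that every realization of $T'$ can be extended to a realization of $T$ by inserting at most $(d-1)L$ flips of $X_i$.*

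**Proof:** Let $X=X_i$ have $d'\le d$ values. Write the stops of $T$ as $w_j=\mathbf u_jx_j$, where $\mathbf u_j$ is an outcome of $N_{i-1}$ and $x_j$ is a value of $X$. Let $\rho_j\in\{0,\ldots,d'-1\}$ be the number of values preferred to $x_j$ given $\mathbf u_j$. The tour $T'$ consists of $\mathbf u_0,\ldots,\mathbf u_L$ and some new stops. We show that leg $j$ needs at most $\max(0,\rho_j-\rho_{j-1})$ new stops and at most $d-1$ flips of $X$.

Let $A$ consist of $x_{j-1}$ and the values preferred to it given $\mathbf u_{j-1}$. Let $B$ consist of $x_j$ and the values to which it is preferred given $\mathbf u_j$. Because rows are total orders,

$$|A|=\rho_{j-1}+1,\qquad |B|=d'-\rho_j.$$

Suppose first that $A\cap B\neq\emptyset$. Choose $z\in A\cap B$, taking $z=x_j$ if $x_{j-1}=x_j$. We move $X$ from $x_{j-1}$ to $z$ at $\mathbf u_{j-1}$, and from $z$ to $x_j$ at $\mathbf u_j$, omitting moves between equal values. This needs no new stop. It uses at most $d-1$ flips, since $X$ does not return to a value that it has left.

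Now suppose that $A\cap B=\emptyset$, and take an improving sequence from $w_{j-1}$ to $w_j$. If $X$ has the same value at two points, we may delete all flips of $X$ between them, because $X$ has no children in $N_i$. So we may assume that the successive values $x_{j-1}=z_0,z_1,\ldots,z_p=x_j$ of $X$ are distinct. Let $g$ be the first index with $z_g\in B$, and let $f$ be the last index before $g$ with $z_f\in A$. The values strictly between these indices lie outside $A\cup B$, so

$$g-f\le d'-|A|-|B|+1=\rho_j-\rho_{j-1}.$$

As new stops we take the outcomes of $N_{i-1}$ at which the $g-f$ flips from $z_f$ to $z_g$ occur. They lie, in order, on an improving sequence from $\mathbf u_{j-1}$ to $\mathbf u_j$, so $T'$ is a tour. In any realization of $T'$, we move $X$ to $z_f$ at $\mathbf u_{j-1}$, make these $g-f$ flips at the new stops, and move $X$ from $z_g$ to $x_j$ at $\mathbf u_j$. This uses at most $p\le d-1$ flips.

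Finally, all $\rho_j$ lie between $0$ and $d-1$, so

$$\max(0,\rho_j-\rho_{j-1})+\max(0,\rho_{j+1}-\rho_j)\le d-1.$$

Pairing consecutive legs shows that there are at most $(d-1)\lceil L/2\rceil$ new stops. $\square$

**Theorem 3** *If $t$ is reachable from $s$, then there is an improving sequence from $s$ to $t$ in which every $X_i$ flips at most $(d-1)\min(d^{i-1},J_{n-i})$ times.*

**Proof:** Start with the one-leg tour $s,t$ in $N_n$ and apply Lemma 2 for $i=n,\ldots,1$. By (1), the resulting tour in $N_i$ has at most $J_{n-i}$ legs. The tour in the empty network $N_0$ is realized without flips. Extending this realization for $i=1,\ldots,n$ gives a sequence from $s$ to $t$ in which each $X_i$ flips at most $(d-1)J_{n-i}$ times. Lemma 1 supplies the other bound. $\square$

For comparison, consider a variable with $r$ descendants in a binary network. Unrolling Lemma 9 of Boutilier et al. (2004) bounds its flips in an irreducible sequence by $2^r$. Theorem 3, applied to an order in which only its descendants follow it, gives a sequence in which it flips at most $J_r<2(3/2)^r$ times. Our argument gains by moving flips as well as deleting them.

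## 4. Networks of Maximal Diameter

Our networks have two parts. The upper part, a *clock*, can pass through all of its assignments in a fixed order, but may take shortcuts. The lower part, a *checker*, reaches its target only if the clock visits many prescribed assignments. All variables have domain $\{0,\ldots,d-1\}$.

### 4.1 Clocks

A *clock* has variables $C_1,\ldots,C_a$. The variable $C_i$ prefers larger values when $C_1+\cdots+C_{i-1}$ is even, and smaller values when this sum is odd. This is the familiar reflected Gray code.

**Lemma 4** *The outcomes of a clock can be numbered $0,\ldots,d^a-1$, starting from the all-zero outcome, so that they form an improving sequence in this order. Every improving flip increases the number.*

**Proof:** We construct by induction such a list in which consecutive outcomes differ by $\pm1$ in one variable. Given the list for $a-1$ variables, replace its entry number $p$ by its $d$ extensions, with $C_a$ increasing if $p$ is even and decreasing if $p$ is odd. The coordinate sum of entry $p$ has the parity of $p$, so the new steps are improving flips. The last extension of one entry and the first extension of the next agree on $C_a$, so the old steps remain improving flips.

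An improving flip that decreased the number would close a cycle, contrary to Lemma 1. $\square$

We call this number the *reading* of the clock.

### 4.2 Checkers

A *checker* has variables $Y_b,\ldots,Y_1$, in this topological order. Its tables and its target assignment $\mathbf y^*$ are derived from a list of *events*. An event stands for a flip of some $Y_r$ from a value $v$ to $v+1$, and carries a *required value* for each of $Y_{r+1},\ldots,Y_b$. A list of $L-1$ events has $L$ *gaps*: gap $j$ precedes the $j$th event, and gap $L$ ends the list.

We build lists $W_0,\ldots,W_b$, starting from the empty list $W_0$. If $W_{r-1}$ has $L$ gaps, we obtain $W_r$ as follows.

1. The $j$th event of $W_{r-1}$ is made to require $Y_r=d-1$ if $j$ is odd, and $Y_r=0$ if $j$ is even. The target value of $Y_r$ is given by the same rule with $j=L$.
2. Into each odd gap we insert $d-1$ new events, which raise $Y_r$ from $0$ to $1$, from $1$ to $2$, and so on up to $d-1$.

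By (1), $W_r$ has $J_r$ gaps. Number the events of $W_b$ from $1$ to $m=J_b-1$, and choose clock readings $\tau_1<\cdots<\tau_m$. An event may also be given a *guard*, which is a condition on further variables that precede the checker.

The parents of $Y_r$ are the clock variables, $Y_{r+1},\ldots,Y_b$, and the variables in the guards. Its *default row* is $0\succ1\succ\cdots\succ d-1$. There is one kind of exception. Suppose that event $e$ raises $Y_r$ from $v$ to $v+1$. When the reading is $\tau_e$ and the required values and guard of $e$ hold, the values $v$ and $v+1$ exchange places in the row. A flip from $v$ to $v+1$ under this row *performs* $e$. A checker variable can therefore increase only by performing an event.

We define *step $e$* to consist of performing event $e$, on $Y_r$ say, and then flipping every nonzero variable among $Y_{r+1},\ldots,Y_b$ to $0$.

**Lemma 5** *Suppose that the checker starts at the all-zero assignment.*

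*(a) Any improving sequence that takes the checker to $\mathbf y^*$, and in which the reading never decreases, performs all events in order. It flips $Y_r$ at least $J_{r-1}$ times.*

*(b) Suppose that steps $1,\ldots,m$ are carried out in order, and that during step $e$ the reading is $\tau_e$ and the guard of $e$ holds. Then all flips in these steps are improving, and they take the checker to $\mathbf y^*$.*

**Proof:** (a) Since the reading never decreases, distinct events can only be performed in the order of the list. We show by induction on $r$ that all events of $W_r$ are performed. This is trivial for $W_0$.

Fix one performance of each event of $W_{r-1}$. These cut the sequence into $J_{r-1}$ segments, one for each gap. By the initial, required and target values, $Y_r$ goes from $0$ to $d-1$ in each odd segment, and from $d-1$ to $0$ in each even segment. This gives the bound on its flips.

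In an odd segment, for every $v<d-1$, some event raising $Y_r$ from $v$ to $v+1$ must be performed. Its reading places it in the corresponding gap of $W_{r-1}$, and that gap contains exactly one such event. So all events of $W_r$ are performed.

(b) Fix $r$. The variable $Y_r$ is $0$ initially and after the step of each event of $W_{r-1}$. Inside a gap of $W_{r-1}$, it is changed only by its own events, since the other events there belong to variables of larger index. Each event of $Y_r$ therefore finds $Y_r$ at the right value. Moreover, $Y_r$ ends each odd gap at $d-1$ and each even gap at $0$. As this holds for every $r$, all required and target values are met.

The flips to $0$ in step $e$ are improving because, at reading $\tau_e$, every checker variable other than that of event $e$ has its default row. $\square$

**Example 1** Let $d=2$ and $a=b=3$. The readings $0,\ldots,7$ are

$$000,\ 001,\ 011,\ 010,\ 110,\ 111,\ 101,\ 100.$$

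The events of $W_3$ raise $Y_3,Y_2,Y_1,Y_3$, in this order. Assigning them the readings $1,3,5,6$ gives the following tables.

| Variable | Prefers 1 exactly when |
|---|---|
| $Y_3$ | the reading is 1 or 6 |
| $Y_2$ | the reading is 3 and $Y_3=1$ |
| $Y_1$ | the reading is 5, $Y_3=0$ and $Y_2=1$ |

Start from the all-zero outcome, and take as target the reading 7 with $Y_3Y_2Y_1=101$. The variables $Y_1,Y_2,Y_3$ must flip one, two and three times, respectively. The clock could reach its target in one flip, but visiting the four readings takes seven. The distance is thus 13. $\square$

### 4.3 Binary-valued Networks

**Theorem 6** *For every $n\ge1$,*

$$D_2(n)=\sum_{i=1}^n\min(2^{i-1},J_{n-i}),$$

*where $J_0=1$ and $J_{r+1}=\lceil 3J_r/2\rceil$.*

**Proof:** The upper bound follows from Theorem 3. For the lower bound, let $a$ be the largest index in $\{1,\ldots,n\}$ with $2^{a-1}\le J_{n-a}$, and let $b=n-a$. The sum in the theorem equals

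$$(2^a-1)+J_0+\cdots+J_{b-1}. \tag{4}$$

We first describe a network for any $c$ with $2^{a-1}\le J_c\le2^a-1$. Take a clock with $a$ variables and a checker with $c$ variables, which has $m=J_c-1$ events. Since $J_c\le2^a-1\le2J_c$, we can choose readings

$$0=\tau_0<\tau_1<\cdots<\tau_m<\tau_{m+1}=2^a-1$$

whose consecutive differences are all 1 or 2. Let $s$ be the all-zero outcome, and let $t$ have reading $2^a-1$ and checker assignment $\mathbf y^*$.

By Lemmas 4 and 5(b), $t$ is reachable from $s$. By Lemma 5(a), every improving sequence from $s$ to $t$ visits all readings $\tau_e$ and makes at least $J_0+\cdots+J_{c-1}$ checker flips. Two binary clock outcomes whose readings differ by 2 are distinct and two flips apart, so they differ in two variables. The sequence therefore makes at least $2^a-1$ clock flips.

If $J_b\le2^a-1$, we take $c=b$ and obtain (4).

Otherwise $J_b\ge2^a$, and so $b\ge1$. The maximality of $a$ gives $J_{b-1}\le2^a-1$, and $J_b\le2J_{b-1}$ gives $J_{b-1}\ge2^{a-1}$. We take $c=b-1$, which leaves one variable $Z$ unused. We place $Z$ between the clock and the checker. It prefers $e\bmod2$ at reading $\tau_e$, for $0\le e\le m+1$, and prefers $0$ at other readings. Event $e$ receives the guard $Z=e\bmod2$. The initial value of $Z$ is $0$, and its target value is $(m+1)\bmod2$.

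The target remains reachable, since $Z$ can be flipped on arrival at each of $\tau_1,\ldots,\tau_{m+1}$. Lemma 5(a) still applies, and the guards now force at least $m+1=J_{b-1}$ flips of $Z$. This again gives (4). $\square$

The first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $D_2(n)$ | 1 | 2 | 4 | 6 | 9 | 13 | 18 | 26 | 34 | 46 | 62 | 80 |

For odd $n$, the chains in Theorem 13 of Boutilier et al. (2004) require $(n+1)^2/4$ flips. The table agrees with $\lfloor(n+1)^2/4\rfloor$ up to $n=5$, so Example 1 is a smallest network that exceeds this quadratic.

### 4.4 Multi-valued Networks

**Theorem 7** *For every fixed $d\ge2$, $D_d(n)=\Theta(\lambda_d^n)$.*

**Proof:** The upper bound follows from Theorem 3, (2) and (3).

For the lower bound, let $x$ satisfy $d^x=q^{n-x}=\lambda_d^n$. Take a clock with $a=\lceil x\rceil+1$ variables and a checker with $b=n-a$ variables, which is possible for large $n$. By (2), $J_b<2q^{n-x}\le d^a$, so we may use the readings $\tau_e=e$. By Lemmas 4 and 5, the outcome with reading $J_b-1$ and checker assignment $\mathbf y^*$ is reachable from the all-zero outcome, and only by performing every event. Its distance is therefore at least $J_b-1\ge\lambda_d^n/q^2-1$. $\square$

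## 5. Networks of Bounded In-degree

The networks of Section 4 have exponentially large tables, so one might hope that compact networks have short flipping sequences. In this section we show that they need not. All variables are binary and all tables are complete.

### 5.1 Approaching the Unrestricted Rate

A fixed bound on the in-degree does lower the base of the exponential.

**Proposition 8** *For every $k\ge2$ there is a $\mu_k<\lambda$ such that $D(n;k)=O(\mu_k^n)$.*

**Proof:** Let $\varphi\in(1,2)$ solve $\varphi^k=\varphi^{k-1}+\cdots+\varphi+1$, and put $f_i=\varphi^{i+k}-1$. These numbers are increasing, and nonnegative for $i\ge-k$. Between two flips of a binary variable, one of its parents must flip. By induction, $X_i$ therefore flips at most

$$1+f_{i-1}+\cdots+f_{i-k}=\varphi^{i+k}+1-k\le f_i$$

times. Theorem 3, (2) and (3) give the claim with $\mu_k=H(\varphi,3/2)$. $\square$

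The loss vanishes as $k$ grows.

**Theorem 9** *For all $k\ge18$ and $n\ge1$, $D(n;k)\ge\lambda^{\,n-16n/(k-2)-k/2}$.*

The proof is given in Appendix A. It nests small clocks and checkers, so that each level demands many complete runs of the next. The inner clocks must be rewound, whereas Lemma 5(a) needs a reading that never decreases. We resolve this by letting each clock restart exactly as often as it is required to, which leaves no spare restart to use in the middle of a run.

With $k=\lfloor\log_2n\rfloor$, Theorem 9 gives networks that have at most $n^2$ rows in total and diameter $\lambda^{n-O(n/\log n)}$. Thus $\lambda$ is also the correct base for networks of polynomial size.

### 5.2 Two Parents Suffice

With at most one parent per variable, the diameter is $O(n^2)$ (Boutilier et al., 2004, Lemma 10). This is the largest in-degree for which a polynomial bound holds.

**Theorem 10** *For every $h\ge1$, $D(23h+7;2)\ge2^h$.*

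The proof is given in Appendix A. A chain of conjunctions can check that several conditions occur in a given order, provided that it starts at zero. The difficulty is that nothing obliges such a chain to return to zero before it is used again. We add a second chain that verifies this reset, and that can finish its work only by resetting itself.

## 6. Partially Specified Preferences

Lemma 2 relies on rows being total orders. Suppose now that a row may be any strict partial order, including the empty one, with improving flips defined as before. Let $P_d(n)$ be the largest diameter of such an acyclic network with $n$ variables and domains of size at most $d$.

**Theorem 11** *For every fixed $d\ge2$, $P_d(n)=\Theta(d^{n/2})$. Moreover, $P_2(n)=2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}-2$.*

**Proof:** We repeat Sections 3 and 4 with $J_r$ replaced by $d^r$. The proof of Lemma 1 is unchanged.

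In Lemma 2, take for each leg an improving sequence in which the successive values of $X$ are distinct, and add a stop for each of its at most $d-1$ flips of $X$. The new tour has at most $dL$ legs. Hence Theorem 3 holds with $J_r=d^r$.

In the checker, also insert into every even gap $d-1$ events that lower $Y_r$ from $d-1$ to $0$ in unit steps. Then $W_r$ has $d^r$ gaps. Let the default row be empty, and let the row of an event contain only the comparison that permits its flip. Every flip of a checker variable now performs an event and changes the value by one. The proof of Lemma 5(a) thus applies to even segments as well as odd ones. Lemma 5(b) holds with step $e$ consisting of event $e$ alone, since the events in each gap move $Y_r$ from one required value to the next.

The proof of Theorem 6 uses only that $J_0=1$ and $J_r\le J_{r+1}\le2J_r$. It gives $P_2(n)=\sum_i\min(2^{i-1},2^{n-i})$, which is the stated value. The proof of Theorem 7 uses only (2), which now holds with $q=d$, and $H(d,d)=\sqrt d$. $\square$

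## 7. Concluding Remarks

We have determined the largest diameter of acyclic CP-nets exactly for binary variables, and up to a constant factor for every fixed domain size. Completeness of the tables has an exponential effect: for binary variables, it lowers the worst case from $\Theta(2^{n/2})$ to $\Theta(2^{(1-\log_32)n})$.

### 7.1 Consequences for Search

Allen, Goldsmith, Justice, Mattei, and Raines (2017) propose limiting the depth of the search for a flipping sequence. Laing, Thwaites, and Gosling (2019) point out that the completeness of the proposed limit for binary networks rests on experiments with small instances. Theorem 6 gives the least limit, as a function of $n$ alone, that is complete for all acyclic binary networks with complete tables. Theorem 10 shows that no polynomial limit is complete, even with two parents per variable.

Boutilier et al. (2004, Theorem 16) place dominance in NP for binary acyclic networks with polynomially many paths by guessing a flipping sequence. By Theorem 10, this argument does not extend to in-degree two. Our bounds concern flipping sequences, and do not by themselves rule out other kinds of certificates. For binary trees, for instance, dominance can be decided in linear time although sequences may have quadratic length (Bigot, Fargier, Mengin, & Zanuttini, 2013).

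### 7.2 Related Work

The closest earlier work is by Domshlak and Brafman (2002), who relate flipping sequence search to graph diameters, and by Domshlak (2002), who shows that recursively directed hypercubes can have exponential diameter. Everett and Gupta (1989) had shown this for general acyclic orientations of the hypercube. Allen et al. (2017) study flipping lengths experimentally, and conjecture that the expected length for random binary networks with complete tables is polynomial. Our worst-case results do not contradict that conjecture.

Several ingredients of our proofs come from earlier work. The division into an upper part that supplies flips and a lower part that demands them follows the proofs of Theorems 13 and 20 of Boutilier et al. (2004). Counting necessary flips from the leaves upward is the method of their Lemma 9 and of Brafman and Domshlak (2003). The binary clock is the cube orientation of Klee and Minty (1972), and Gray codes are a standard source of long plans (Bäckström & Nebel, 1995). The new ingredients are the pairing of legs in Lemma 2, the checker that meets the resulting bound, and the constructions of Section 5.

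For cyclic CP-nets, dominance is PSPACE-complete (Goldsmith, Lang, Truszczyński, & Wilson, 2008). Our upper bounds use a topological order and do not apply there.

### 7.3 Future Work

The growth rate for each fixed in-degree remains to be found. For two parents, our bounds place the base between $2^{1/23}\approx1.03$ and $\mu_2\approx1.25$. For large $k$, Theorem 9 bounds the loss in the base by $O(1/k)$, while Proposition 8 only guarantees a loss that is exponentially small in $k$. It would also be useful to know the largest diameter attainable on a given dependency graph.

## Appendix A.

A binary variable *rises* when it flips from $0$ to $1$, and *falls* when it flips from $1$ to $0$.

**Theorem 9** *For all $k\ge18$ and $n\ge1$, $D(n;k)\ge\lambda^{\,n-16n/(k-2)-k/2}$.*

**Proof:** For $b\ge2$, put

$$m=J_b-1,\qquad p=\lfloor m/2\rfloor,\qquad a=\lceil\log_2J_b\rceil,\qquad w=a+b+1.$$

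For each $h\ge1$ we construct a network with $hw$ variables, in-degree at most $2w-2$, and diameter at least $p^h$.

*The network.* There are levels $1,\ldots,h$. Level $\ell$ consists of a *switch* $G^\ell$, a clock with $a$ variables, and a checker with $b$ variables and readings $\tau_e=e$. A level is *idle* if all its variables are $0$. It is *done* if its switch is $1$, its reading is $m$, and its checker is at $\mathbf y^*$. The levels are connected as follows.

- The clock of level $\ell$ has its usual rows when $G^\ell=1$, and the reversed rows when $G^\ell=0$. Its flips thus increase the reading when $G^\ell=1$, and decrease it when $G^\ell=0$.
- $G^1$ always prefers $1$. The switch $G^{\ell+1}$ prefers $1$ exactly when $G^\ell=1$ and the reading of level $\ell$ is one of $2,4,\ldots,2p$.
- For $\ell<h$, the guard of event $e$ of level $\ell$ says that level $\ell+1$ is idle if $e$ is odd, and done if $e$ is even.

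A topological order lists the switches and clocks by increasing level, followed by the checkers by decreasing level. The in-degree is at most $a+(b-1)+w=2w-2$. Let $s$ be the outcome in which all levels are idle.

*The target.* A done level can be made idle whenever its switch prefers $0$. We lower the switch, rewind the clock to reading $0$, and lower the checker variables, which then have their default rows.

We define a procedure $\mathsf{Run}(\ell)$. It applies when level $\ell$ is idle, $G^\ell$ prefers $1$, and every later level is idle or done. It raises $G^\ell$ and then does the following for $e=1,\ldots,m$.

1. Advance the clock of level $\ell$ to reading $e$.
2. If $\ell<h$ and $e$ is odd, make level $\ell+1$ idle. If $\ell<h$ and $e$ is even, call $\mathsf{Run}(\ell+1)$.
3. Carry out step $e$ of the checker of level $\ell$.

In item 2, the switch $G^{\ell+1}$ prefers $0$ for odd $e$ and $1$ for even $e$. For even $e$, level $\ell+1$ is idle from the previous iteration. By downward induction on $\ell$ and Lemma 5(b), the procedure uses only improving flips, leaves level $\ell$ done, and leaves every later level idle or done. Let $t$ be the result of applying $\mathsf{Run}(1)$ to $s$.

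*The distance.* Fix any improving sequence from $s$ to $t$.

First, $G^\ell$ rises at most $p^{\ell-1}$ times. This is clear for $\ell=1$. In a maximal segment with $G^\ell=1$, the reading of level $\ell$ never decreases. So each of the readings $2,4,\ldots,2p$ is held during at most one subsegment, in which $G^{\ell+1}$ rises at most once. Hence $G^{\ell+1}$ rises at most $p$ times as often as $G^\ell$.

Call a segment a *run* of level $\ell$ if that level is idle at its start and done at its end. We show by induction that there are $p^{\ell-1}$ runs of level $\ell$, no two of which share a flip. For $\ell=1$, the whole sequence is a run.

Given $p^{\ell-1}$ such runs, each contains a rise of $G^\ell$. By the preceding bound, each contains exactly one. Within a run, $G^\ell$ is therefore first $0$ and then $1$. The reading stays at $0$ in the first part, and never decreases in the second. By Lemma 5(a), the run performs all $m$ events in order. If $\ell<h$, events $2j-1$ and $2j$ enclose a run of level $\ell+1$, for each $j=1,\ldots,p$. This completes the induction.

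Each of the $p^{h-1}$ runs of level $h$ performs $m\ge p$ events, so the sequence has at least $p^h$ flips.

*The parameters.* By (2) and the definition of $\lambda$,

$$w<\log_2J_b+\log_{3/2}J_b+2=\log_\lambda J_b+2.$$

Since $J_b\ge3$ and $\lambda^6>4$, we get $p\ge J_b/4>\lambda^{w-8}$.

For $b=2$ we have $w=5$, and increasing $b$ by one increases $w$ by at most two. Choose the largest $b$ with $2w-2\le k$. Then $8\le k/2-1<w\le k/2+1$. Take $h=\lfloor n/w\rfloor$ and pad the network with isolated variables. This gives $D(n;k)\ge p^h$, which also holds trivially if $h=0$. Finally,

$$p^h\ge\lambda^{(w-8)(n/w-1)}=\lambda^{\,n-8n/w-(w-8)}\ge\lambda^{\,n-16n/(k-2)-k/2}.\qquad\square$$

**Theorem 10** *For every $h\ge1$, $D(23h+7;2)\ge2^h$.*

**Proof:** A variable *follows* a formula if it prefers $1$ when the formula holds, and $0$ otherwise. A sequence *shows* a list of literals if they hold at positions of the sequence that occur in nondecreasing order.

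*The network.* Each level $\ell=1,\ldots,h$ has the 23 variables

$$A^\ell,\quad B^\ell,\quad S^\ell_1,\ldots,S^\ell_{10},\quad R^\ell_0,\ldots,R^\ell_{10}.$$

Level $0$ has only the seven variables $A^0,B^0,S^0_1,\ldots,S^0_5$. We use $S^\ell_0$ as another name for $A^\ell$. The *signature* of level $\ell\ge1$ is the list

$$A^\ell,\quad S^\ell_{10},\quad R^\ell_{10},\quad\neg R^\ell_{10},\quad\neg A^\ell.$$

Let $\sigma^\ell_1,\ldots,\sigma^\ell_{10}$ be this list written twice, and let every $\sigma^{h+1}_i$ be the constant *true*. The tables are as follows.

| Variable | Follows |
|---|---|
| $A^0$ | *true* |
| $A^\ell$, $\ell\ge1$ | $A^{\ell-1}\neq B^{\ell-1}$ |
| $B^\ell$ | $A^\ell$ |
| $S^\ell_i$, $i\ge1$ | $S^\ell_{i-1}\wedge\sigma^{\ell+1}_i$ |
| $R^\ell_0$ | $B^\ell\wedge\neg A^\ell$ |
| $R^\ell_i$, $i\ge1$ | $R^\ell_{i-1}\wedge\neg S^\ell_i$ |

Every variable has at most two parents. A topological order begins with $A^0,B^0,\ldots,A^h,B^h$, and continues with the chains $S^h,R^h,\ldots,S^1,R^1,S^0$. Let $s$ be the all-zero outcome. Let $t$ assign $1$ to the variables of level $0$, and $0$ to all others.

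*Reachability.* For $\ell=h,\ldots,1$ we construct two lists $U^\ell,V^\ell$ of flips of levels $\ell,\ldots,h$, with the following properties.

- Their concatenation starts and ends with these levels all zero, and shows the signature of level $\ell$.
- All their flips are improving, provided that $A^\ell$ prefers $1$ at the start of $U^\ell$ and $0$ at the start of $V^\ell$.

Apart from the table of $A^\ell$, no table in these levels mentions an earlier level. So flips of earlier levels may be interleaved with these lists, subject to the same proviso.

Let $U^{h+1}$ and $V^{h+1}$ be empty. Omitting the superscript $\ell$ on variables, and writing arrows for rises and falls, we start from

$$\begin{aligned}
U^\ell&:\ A{\uparrow},\ U^{\ell+1},\ B{\uparrow},\ V^{\ell+1},\\
V^\ell&:\ A{\downarrow},\ R_0{\uparrow},\ U^{\ell+1},\ B{\downarrow},\ V^{\ell+1},\\
&\qquad S_1{\downarrow},\ldots,S_{10}{\downarrow},\ \ R_1{\uparrow},\ldots,R_{10}{\uparrow},\ \ R_0{\downarrow},\ldots,R_{10}{\downarrow}.
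\end{aligned}$$

If $\ell<h$, each of the two passes through $U^{\ell+1},V^{\ell+1}$ shows the signature of level $\ell+1$. We insert the rises of $S_1,\ldots,S_5$ at the corresponding positions of the first pass, during which $A=1$. We insert the rises of $S_6,\ldots,S_{10}$ at those of the second pass. If $\ell=h$, we insert all ten rises directly after $A{\uparrow}$.

We have $A\neq B$ at the start of each copy of $U^{\ell+1}$, and $A=B$ at the start of each copy of $V^{\ell+1}$, as required. The flips of level $\ell$ are improving by the table above, and both properties follow. The list $A^0{\uparrow},U^1,B^0{\uparrow},V^1$, with the rises of $S^0_1,\ldots,S^0_5$ inserted in the same way, leads from $s$ to $t$.

*The distance.* Fix any improving sequence from $s$ to $t$.

The variable $A^{\ell+1}$ rises only while $A^\ell\neq B^\ell$, and at most once in each maximal segment where this holds. Each such segment begins with a flip of $A^\ell$, because the two variables start equal and a flip of $B^\ell$ makes them equal. So $A^{\ell+1}$ rises at most as often as $A^\ell$ flips. Now $A^0$ flips once, and a variable starting at $0$ flips at most twice as often as it rises. Hence

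$$A^\ell\text{ rises at most }2^{\ell-1}\text{ times, for }1\le\ell\le h. \tag{5}$$

We prove by induction that the sequence shows the signature of level $\ell$ repeated $2^{\ell-1}$ times. For $\ell=1$, the first rises of $S^0_1,\ldots,S^0_5$ occur in this order, and the five literals of the signature hold at these rises.

Assume the claim for some $\ell<h$, and again omit the superscript $\ell$. Each copy of the signature begins with $A$ and ends with $\neg A$. So $A$ rises before the first copy and between any two consecutive copies. By (5), it has no other rises.

Let a *period* extend from just after a rise of $A$ to just before the next rise, or to the end of the sequence. There are $2^{\ell-1}$ periods, and each shows the signature. Once $A$ is $0$ in a period, it stays $0$ for the rest of that period.

Call the level *clean* if $S_1,\ldots,S_{10}$ and $R_0,\ldots,R_{10}$ are all $0$. In a period that starts clean, the following hold for $i=0,\ldots,10$.

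(i) From the first rise of $R_i$ in the period until the period ends, $S_0,\ldots,S_i$ are all $0$.

(ii) From the first fall of $R_i$ in the period until the period ends, $R_0,\ldots,R_i$ are all $0$.

For $i=0$, a rise of $R_0$ requires $A=S_0=0$, which gives (i). After that, a fall of $R_0$ requires $B=0$. As $B$ cannot rise while $A=0$, the variable $R_0$ cannot rise again, which gives (ii).

For $i\ge1$, the first rise of $R_i$ requires $R_{i-1}=1$ and $S_i=0$. By (i) for $i-1$, the variables $S_0,\ldots,S_{i-1}$ stay $0$ from then on. So $S_i$ cannot rise, which gives (i). Since $S_i$ stays $0$, the variable $R_i$ can fall only after $R_{i-1}$ has fallen. By (ii) for $i-1$, the variables $R_0,\ldots,R_{i-1}$ then stay $0$. So $R_i$ cannot rise again, which gives (ii).

The first period starts clean, because no other variable of the level can rise before $A$ does. In a period that starts clean, the signature forces $R_{10}$ to rise and then fall. By (i) and (ii), that period ends clean. Hence every period starts clean.

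In every period, $S_{10}$ takes the value $1$. The first rises of $S_1,\ldots,S_{10}$ in the period therefore all occur, in this order, and $\sigma^{\ell+1}_1,\ldots,\sigma^{\ell+1}_{10}$ hold at these rises. Each period thus shows two copies of the signature of level $\ell+1$, which completes the induction.

For $\ell=h$, the claim implies that $A^h$ flips at least $2^h$ times. $\square$
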